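# The Value of a Correct Guess in Classification Systems with Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification system that guesses the right answer needs only to verify it. With L classes, a correct guess can reduce the expected inspection cost by at most a factor of L, since all L verification procedures can be run side by side. This paper proves that the factor L cannot be improved for any L ≥ 2, even when the attributes are independent fair bits of unit cost and the classes are almost equally likely. For large L, merely naming the correct class with constant probability can cost Ω(L) times as much as verifying it. The examples use many rules per class, adaptive verification, and an extremely large number of attributes. By contrast, if membership in each class is decided on all inputs by a fixed set of attributes, then the expected cost of classification is at most H + 2 times that of the costliest such set, where H is the class entropy.

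## INTRODUCTION

A consultant who suspects the right diagnosis can go directly to the questions that establish it. Qiu, Cox, and Davis (1992) built a classification heuristic on this idea. It guesses a class and tests a "signature" for it. They found experimentally that it works especially well in combination with entropy reduction, and they left its extension to systems with several rules per class for later work.

Their findings suggest a general principle: classifying a case should cost little more than verifying its class, with an overhead governed by the entropy of the classes. This paper proves a form of the principle for fixed signatures. Its main result is that the principle fails as badly as possible for adaptive verification, even with independent attributes. The overhead can approach the number of classes, which is exponential in their entropy. The result bears on the following problems:

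o *Design of guess-and-verify dialogues:* Dividing effort equally among the candidate classes gives the best possible guarantee in terms of verification cost and the number of classes.

o *Hybridizing heuristics:* One would like to combine L strategies so as to approach the best of them on each case. Our examples force any combination to lose a factor of almost L.

o *Sequential testing:* Verification cost is a standard lower bound for proving that a testing strategy is nearly optimal. We determine exactly how weak this bound can be for a given number of classes.

o *Searching random data:* Suppose that L easily checked events exclude one another and that one of them usually occurs. Finding it can still cost a constant fraction of the price of checking them all.

## 1. PROBLEM FORMULATION

A *classification system* is a function $f:\{0,1\}^N\to\{1,\dots,L\}$, a positive inspection cost for each of the N attributes, and a probability distribution for the case x. Write $p_\ell=\Pr(f(x)=\ell)$, and let $H(p)$ be the entropy of p in bits. Any f can be written as a matrix of ones, zeros, and blanks if several rows may carry the same class label.

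A classification tree is *correct* if it returns $f(x)$ for every $x\in\{0,1\}^N$. Let $\mathrm{cost}(T,x)$ be the total cost of the attributes that T inspects on x. The *classification cost* and the *verification cost* are

$$\mathrm{OPT}=\min_T E[\mathrm{cost}(T,x)],\qquad \mathrm{VER}=\min_{T_1,\dots,T_L}E[\mathrm{cost}(T_{f(x)},x)],$$

where all the trees must be correct. In VER, a correct guess selects the tree, but the tree must still establish the answer. We always have

$$\mathrm{VER}\le \mathrm{OPT}\le L\cdot \mathrm{VER}.\tag{1}$$

For the second inequality, run $T_1,\dots,T_L$ together. Always advance the tree whose total cost after its next inspection will be smallest, and stop when one finishes. No tree spends more than $T_{f(x)}$ would spend alone. This kind of interleaving is familiar in sequential testing (Allen et al. 2017; Gkenosis et al. 2018).

As an example, take three independent fair attributes of unit cost and five classes with the rows 000, 111, 01\*, \*01, and 1\*0, where \* is a blank. Verifying a class means reading its row, so VER = 2.25. Whichever attribute is inspected first, three classes remain, with probabilities 1/2, 1/4, and 1/4. Separating them takes 1.5 further inspections on average, so OPT = 2.5.

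Large gaps are easy to obtain if the cases obey a promise. If x is known to be a uniformly random row of an identity matrix, one inspection confirms a guess, while a search takes about L/2. Independent fair attributes allow no such promise. Evidence confirming one class must itself contradict every way of confirming any other. The verification procedures are thus forced to overlap, and one might expect work on one of them to make progress on the rest.

## 2. LOWER AND UPPER BOUNDS

### 2.1 Adaptive Verification

***Theorem 1:*** *For every integer $L\ge2$ and every $\varepsilon>0$, there is a system with independent fair attributes of unit cost, and L classes whose probabilities are within $\varepsilon$ of $1/L$, such that $\mathrm{VER}>0$ and:*

*(a) $\mathrm{OPT}\ge(L-\varepsilon)\,\mathrm{VER}$.*

*(b) Every tree that returns the right class with probability $\alpha$ has expected cost at least $(\alpha L-\ln L-2)\,\mathrm{VER}$.*

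*Proof:* The system is constructed in Section 3. The analysis is completed in the appendix.

By (1), the supremum of OPT/VER over these systems is exactly L. Part (b) is also nearly tight, since running the interleaved strategy with probability $\alpha$ costs at most $\alpha L\cdot\mathrm{VER}$. A gap of order L remains when wrong guesses must be rejected cheaply too, provided that a few cases may be left unclassified.

***Corollary:*** *For every $L\ge2$ there are N, $V\ge1$, and L pairwise disjoint subsets of $\{0,1\}^N$ with the following properties. Each subset is decided by a tree of depth at most V. Together they cover at least 9/10 of the cube. Any tree that, with probability $\alpha$, names a subset containing a uniformly random x makes at least $(\alpha L-\ln L-2)V/10$ inspections on average.*

*Proof:* Take the system of Theorem 1 and optimal verification trees $T_\ell$. Set $V=\lfloor 10\,\mathrm{VER}\rfloor$, and let subset $\ell$ contain the cases on which $T_\ell$ returns $\ell$ within V inspections. Apply Markov's inequality and part (b). ◇

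The closest earlier work is that of Acharya et al. (2011) and Das et al. (2012). They showed that OPT = VER for symmetric functions of independent binary attributes with unit costs, and that equality can fail without symmetry.

Trees have also been separated from partitions of the cube into conjunctive rules (Kothari et al. 2015; Göös et al. 2015; Ambainis et al. 2016). If each rule is treated as a class, Theorem 2 below shows that these gaps are at most logarithmic in the number of classes. We know of no earlier superlogarithmic gap with independent attributes. The pointer constructions in the last two papers place helpful information in the input, but a uniformly random input almost never contains it.

In the other direction, independence allows short certificates to be converted into trees of roughly quadratic depth with small error (Smyth 2002; Kahn et al. 2011; Harsha et al. 2015). These bounds are consistent with Theorem 1 because VER is much larger than L in our examples.

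### 2.2 Fixed Signatures

A *fixed signature* for class $\ell$ is a set $S_\ell$ of attributes whose values determine, for every $x\in\{0,1\}^N$, whether $f(x)=\ell$. Let $v_\ell$ be its total cost. A class may still have many rules. Assume that there are at least two classes and that none is empty.

***Lemma 1:*** *For every case x and distinct classes $\ell,\ell'$, either the values of x on $S_\ell$ rule out $\ell'$, or its values on $S_{\ell'}$ rule out $\ell$.*

*Proof:* Otherwise there are cases y of class $\ell$ and $y'$ of class $\ell'$ that both agree with x on $S_\ell\cap S_{\ell'}$. A case equal to y on $S_\ell$ and to $y'$ on $S_{\ell'}$ would belong to both classes. ◇

This permits a halving argument in the spirit of Yannakakis (1991). Start with a set of candidate classes having positive weights.

*Random Signature Heuristic:*

*Step 1 (Guess):* Choose a remaining candidate with probability proportional to its weight.

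*Step 2 (Verify):* Inspect its whole signature. Stop if the guess is confirmed.

*Step 3 (Eliminate):* Delete every candidate that has been ruled out, and repeat while any remain.

***Theorem 2:*** *If every class has a fixed signature, then for any inspection costs and any distribution of cases,*

$$\mathrm{OPT}\le (H(p)+2)\max_\ell v_\ell\qquad\text{and}\qquad \mathrm{OPT}\le 4(\log_2L+2)\sum_\ell p_\ell v_\ell .$$

*Proof:* Fix x, and count the remaining weight as zero once the heuristic stops. A guessed class never remains a candidate. By Lemma 1, at most one member of each pair of candidates survives a guess of the other. Each round therefore at least halves the expected remaining weight.

First use the weights $p_\ell>0$. On a case of class $\ell$, more than t rounds are needed with probability at most $\min(1,2^{-t}/p_\ell)$. Summing over $t\ge0$ gives at most $\log_2(1/p_\ell)+2$ rounds in expectation. If the candidates run out, which has probability zero, inspect everything. This gives the first bound.

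For the second, run the heuristic with unit weights on each group $\{\ell:2^{b-1}<v_\ell\le2^b\}$, in increasing order of the integer b. Each group takes at most $\log_2L+2$ rounds in expectation. The values $2^b$ up to the group of class $\ell$ sum to at most $4v_\ell$.

In both cases, some fixed outcome of the random choices gives a correct tree that meets the bound. ◇

## 3. CONSTRUCTION OF THE HARD SYSTEMS

### 3.1 Key Systems

It is convenient to work first with a different kind of inspection cost. A *key system* has finitely many *entries*, which hold independent uniformly random bit strings, and finitely many *keys* $\kappa$ with positive rational prices $\pi(\kappa)$. Each entry e has a set $K_e$ of keys that *fit* it, all of the same price. One of these is a *private key*, which fits no other entry. Write Y for the contents of all the entries.

A *buying strategy* is deterministic. It pays once for each key that it buys, and it may read any entry for which it owns a fitting key.

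A *fractional strategy* may toss coins. It maintains weights $w_\kappa$, which start at zero and never decrease, and it may read e whenever $\sum_{\kappa\in K_e}w_\kappa\ge1$. Its cost is the final value of $\sum_\kappa\pi(\kappa)w_\kappa$. This is the fractional relaxation used for online set cover (Alon et al. 2009). All strategies stop after finitely many steps.

The next lemma, proved in the appendix, shows that ordinary attributes can imitate any key system.

***Lemma 2:*** *Fix a key system and $\gamma,\delta\in(0,1)$. There are N, a scale $U>0$, a map $x\mapsto Y(x)$, and a function $X(x)\ge0$ such that, for uniform $x\in\{0,1\}^N$, the contents $Y(x)$ are uniform, $E[X]\le U$, and:*

*(i) For every buying strategy there is a tree that, on every x, returns the strategy's output on $Y(x)$. It makes at most $U\cdot(\text{the strategy's cost on }Y(x))+X(x)$ inspections.*

*(ii) For every tree making $C_T$ inspections on average, there is a fractional strategy of expected cost at most $C_T/((1-\gamma)U)$. It can be coupled with x so that its entries hold $Y(x)$ and its output differs from the tree's with probability at most $\delta$.*

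### 3.2 Zones and Ladders

The system consists of a long sequence of *zones*. Each zone costs 1 to evaluate and has a small chance of being *lucky*. The class is the position of the first lucky zone modulo L. The contents of a lucky zone identify keys that make all earlier zones almost free. A verifier can therefore examine only every L-th zone until it finds a lucky one, and then check the zones that it skipped. The difficulty is to keep a classifier from obtaining the same discount by inventing the contents of a lucky zone. This will be prevented by a sequence of small, unpredictable spot checks.

Let k be a large power of two. Constants in $O(\cdot)$ depend only on L. Set

$$q=\frac1{Lk},\qquad Z=Lk^2 .$$

There are Z zones. Zone i is a string $y_i$ of $n_i$ binary *digits*, which will be computed from the entries. For $i=1,\dots,Z$ in turn, put

$$A_i=Z(n_1+\dots+n_{i-1}),\qquad \eta_i=\frac1{Z^4(A_i+1)} .$$

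Then set $n_i=a^6$, $m_i=a^2$, and $t_i=a^5$, where $a\ge k$ is a power of two large enough to ensure the following:

(P1) $A_it_i\le n_i/Z$.

(P2) $(1-m_i/n_i)^{t_i}\le\eta_i$.

(P3) If B is the number of ones among at least $n_i/k$ independent fair bits, then $\Pr(B\le m_i)\le\eta_i$. Moreover, B takes each value modulo $Zm_i$ with probability between $(1-1/k)/(Zm_i)$ and $(1+1/k)/(Zm_i)$.

These conditions hold for all large a. For the last assertion, Fourier inversion modulo $Q=Za^2$ bounds the relative error by $Q\cos(\pi/Q)^{a^6/k}$, which tends to zero.

A string of length $n_i$ is *lucky* for zone i if its number of ones, modulo $Zm_i$, lies in $\{0,\dots,km_i-1\}$. These values form a fraction q of all residues. A string is *nearly lucky* if it is within Hamming distance $m_i$ of a lucky string. The same terms apply to zone i according to its contents $y_i$.

Each digit h of zone j is computed by its own *ladder*, defined as follows.

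o *Entries:* A *probe list* contains $t_i$ positions, possibly repeated, in each zone $i>j$. A *history* is a sequence of fewer than Z probe lists, together with a claimed answer bit for every listed position. The ladder has one entry for each history. Each entry holds a uniformly random probe list and a fair *value bit*. Since each $n_i$ is a power of two, this is a uniformly random bit string.

o *Keys:* Each entry has its private key. There is also a *shared key* $(h,i,\sigma)$ for each $i>j$ and each string $\sigma$ that is lucky for zone i. It fits an entry of ladder h exactly when $\sigma$ agrees with all the answers about zone i in that entry's history. Every key of the ladder has price $1/(Zn_j)$.

o *The digit:* Let $e_1$ be the entry for the empty history. For $s<Z$, extend the history of $e_s$ by the probe list held in $e_s$ and the true digits at the listed positions. Let $e_{s+1}$ be the entry for this extended history. Call $e_1,\dots,e_Z$ the *true entries*. Digit h is the sum modulo 2 of their value bits.

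Probes refer only to later zones, so this defines the digits from zone Z down to zone 1. Give zone j the label in $\{1,\dots,L\}$ congruent to j modulo L. Let $g(Y)$ be the label of the first lucky zone, or 1 if there is none.

The system of Theorem 1 is $f(x)=g(Y(x))$, where Lemma 2 is applied with

$$\gamma=1/k,\qquad \delta=(q/2)^Z/k .$$

### 3.3 The Cost of Verification

Call a digit *probed* if it is listed in one of the true entries $e_1,\dots,e_{Z-1}$ of some ladder. By (P1), at most $n_i/Z$ digits of zone i are probed.

The value bits in the true entries of unprobed digits are the *hidden bits*. Changing hidden bits changes no probed digit and leaves the same entries true. This follows by induction from zone Z downward, because the true entries of a ladder are determined by its probe lists and by probed digits of later zones. In particular, such a change does not alter which bits are hidden.

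The *skeleton* consists of the locations of the hidden bits and the values of all other bits. Given the skeleton, the hidden bits are therefore independent and fair. By (P3), the zones are then independently lucky, each with probability between $(1-1/k)q$ and $(1+1/k)q$.

Let J be the first lucky zone. No such zone exists with probability at most $e^{1-k}$. Given the skeleton, $\Pr(J=j+1)/\Pr(J=j)=1+O(1/k)$ for $j<Z$. Grouping the zones into blocks of L shows that every class has probability $1/L+O(1/k)$.

For a guess $\ell$, use the following buying strategy.

*Step 1 (Search):* Using private keys, evaluate the zones labeled $\ell$ in increasing order until a lucky zone i is found. If there is none, evaluate all zones with private keys and return the class.

*Step 2 (Confirmation):* For each digit h of each zone before i, buy the key $(h,i,y_i)$. It fits every true entry of ladder h. Evaluate these zones and return the label of the first lucky zone.

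Whenever a probed digit is needed, compute it recursively with private keys.

This strategy returns $g(Y)$ for every Y, whatever the guess. Evaluating a zone with private keys costs 1, apart from probed digits. All probed digits together cost at most $Z\cdot(1/Z)=1$. The shared keys cost $1/Z$ per zone, and hence at most 1 in total.

With a correct guess, the cost is thus at most $\lceil J/L\rceil+2$ if J exists, and at most Z otherwise. For large k its expectation is at most

$$\frac1{L(1-1/k)q}+3+Ze^{1-k}\le k+5 .$$

Lemma 2(i) now gives

$$\mathrm{VER}\le(k+6)U.\tag{2}$$

The appendix shows that classification costs almost $LkU$.

## 4. CONCLUSIONS

For L classes, the supremum of the ratio of classification cost to verification cost is exactly L. Independence, equal inspection costs, and almost equal class probabilities do not lower it. Fixed signatures that decide their classes on all inputs do limit the overhead: it is at most the class entropy plus two, relative to the costliest signature. Extensions of guess-and-verify methods to general rule bases therefore need some structural assumption to guarantee a factor smaller than L.

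Two questions remain open. Our examples have an enormous number of attributes, so they do not exclude an overhead that is polylogarithmic in L and N together. Also, Theorem 1 concerns expected verification cost, and the Corollary leaves some cases unclassified. We have not determined the largest gap when the classes cover every case and each must be verifiable within one worst-case budget.

## Appendix: Proof of Theorem 1

### A.1 Proof of Lemma 2

The construction is a variant of the tribes function (Ben-Or and Linial 1985), in which any one of several fields usually suffices to reject an item.

Let $\Gamma$ be the number of keys plus twice the total number of bits in the entries. Choose a positive integer $\lambda$ with $\Gamma\lambda2^{-\lambda}\sum_\kappa\pi(\kappa)\le1$. Let $\Lambda$ be a large multiple of the denominators of the prices, and set $U=2\Lambda$.

Give each key $\kappa$ a row of $\Lambda\pi(\kappa)$ *fields*, each consisting of $\lambda$ attributes. A field is *full* if all its attributes are ones.

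If the keys fitting e have price $\pi_e$, then e has *items* $u=1,\dots,\Lambda\pi_e$. Item u is *marked* if field u is full for every key in $K_e$. For each bit position b of e, provide one *mask* attribute and two *payload* attributes per item. Let $P_{e,b}$ contain the mask and the payload attributes of the marked items for position b. Bit b of entry e is the parity of $P_{e,b}$.

Given the fields, the sets $P_{e,b}$ are nonempty and disjoint. Thus $Y(x)$ is uniform and independent of the fields.

*Part (i).* To buy $\kappa$, read each of its fields up to the first zero. For each full field u, also read item u's fields and payload attributes for every entry that $\kappa$ fits. This takes at most $\Gamma\lambda$ further inspections per full field. Together with the masks, these observations determine all entries that $\kappa$ fits.

The work for $\kappa$ is at most a sum $R_\kappa$ of $\Lambda\pi(\kappa)$ independent bounded variables, each with mean at most $2+\Gamma\lambda2^{-\lambda}$. Put

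$$X=(\text{number of masks})+\sum_\kappa\max\{0,\,R_\kappa-U\pi(\kappa)\}.$$

Then (i) holds. By the law of large numbers, $E[X]\le\Lambda+o(\Lambda)\le U$ for large $\Lambda$.

*Part (ii).* We may assume that the tree never repeats an inspection. Let $z_\kappa$ count the zeros it has read in the fields of $\kappa$. For the private key of e, add one half for each payload attribute of e that it has read. Every new attribute is fair, so $E[\sum_\kappa z_\kappa]\le C_T/2$. The weights

$$w_\kappa=\frac{z_\kappa}{(1-\gamma)\Lambda\pi(\kappa)}$$

therefore have expected cost at most $C_T/((1-\gamma)U)$.

The fractional strategy generates all the fields itself and simulates the tree while maintaining these weights. It answers each mask or payload inspection with a fresh coin, unless that inspection completes a set $P_{e,b}$. In that event it first updates the weights. If they permit reading e, it reads e and supplies the bit that gives the right parity. Otherwise it aborts with an arbitrary output. Until it aborts, this is an exact simulation on a uniform x whose contents $Y(x)$ are those of the entries.

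To bound the probability of aborting, consider the tree's full run on x. Call an item of e *settled* if a zero has been read in one of its fields, or if at least two of its payload attributes have been read. The number of settled items is at most $\sum_{\kappa\in K_e}z_\kappa$. An abort at e requires all its marked items to be settled before the weights permit reading e.

Stop when the weights first permit reading e, or at the end of the run. At least $\gamma\Lambda\pi_e-1$ items are then unsettled. Given the observations so far, each of them is marked independently with probability at least $2^{-\lambda|K_e|}$. The probability of an abort is therefore at most

$$\sum_e\left(1-2^{-\lambda|K_e|}\right)^{\gamma\Lambda\pi_e-1}.$$

This bound does not depend on the tree, and it is at most $\delta$ for large $\Lambda$. ◇

### A.2 The Cost of Finding a Lucky Zone

A digit is *seen* once all its true entries have been read. Zone i is *exposed* once at most $2n_i/k$ of its digits are unseen.

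***Lemma 3:*** *In the key system of Section 3.2, a fractional strategy of expected cost C exposes a lucky zone with probability at most $(1+O(1/k))\,qC$.*

*Proof:* The bound is linear in C, so we may fix the strategy's coins. Let $\theta_i$ be the time at which zone i becomes exposed, or the end of the run if it never does.

At time $\theta_i$, at least $2n_i/k-n_i/Z\ge n_i/k$ digits of zone i are both unseen and unprobed. Each has an unread hidden bit of its own. Given the skeleton, the strategy is a decision tree on the hidden bits, and $\theta_i$ is a stopping time for it. Hence:

(∗) Given the skeleton and the run up to $\theta_i$, the unseen unprobed digits of zone i are independent and fair. There are at least $n_i/k$ of them, and the zone's other digits are fixed.

Call a shared key $(h,i,\sigma)$ *near* if $\sigma$ is within distance $m_i$ of $y_i$, and *far* otherwise. Every shared key referring to zone i has price at least $1/A_i$. The expected final weight on all such keys is thus at most $A_iC$.

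*Near keys.* Let $D_i$ be the weight at time $\theta_i$ on near keys referring to zone i, and let $D=\sum_iD_i$. Under the conditioning in (∗), the weights at that time are fixed. By (P3), each given key referring to zone i is near with probability at most $\eta_i$. Therefore

$$E[D]\le\sum_i\eta_iA_iC.$$

*Far keys.* Fix a ladder h and $s<Z$. Consider the moment just before its true entry $e_s$ is first read, or the end of the run if it never is. Let $F_{h,s}$ be the weight at that moment on the far keys of h that agree with the true answers to the probe list in $e_s$. Let $F=\sum_{h,s}F_{h,s}$.

For any entry e, the event $e_s=e$ depends only on other entries. Condition on this event and on the contents of all entries except e. This fixes the later zones and the weights at the moment in question, while the probe list in e remains uniform. By (P2), a far key referring to zone i agrees with the answers with probability at most $\eta_i$. Summing over h and s gives

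$$E[F]\le(Z-1)\sum_i\eta_iA_iC.$$

Thus $E[D+F]\le C/Z^2$, and Markov's inequality yields

$$\Pr(D+F>1/k)\le kC/Z^2\le qC/k.\tag{3}$$

*Paying for zones.* Put $\beta=(1-2/k)(1-1/k)$. Call zone i *paid for* if it is exposed and at least $\beta$ has been spent on the keys of its own ladders by time $\theta_i$. This event is fixed by the conditioning in (∗). The expected number of zones paid for is at most $C/\beta$.

Nearly lucky strings occupy at most $(k+2)m_i$ residues. By (∗) and (P3),

$$\Pr(\text{some nearly lucky zone is paid for})\le(1+1/k)(1+2/k)\,qC/\beta.\tag{4}$$

By (3) and (4), it remains to show that, if $D+F\le1/k$, the first nearly lucky zone to be exposed is paid for.

Let $\theta$ be the time of this exposure. A near key can refer only to a nearly lucky zone i, and $\theta_i\ge\theta$ for every such zone. The total weight on near keys at time $\theta$ is therefore at most D.

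Take any digit h seen by time $\theta$. Let $u_s$ be the first time by which its true entries $e_1,\dots,e_s$ have all been read, and let $u_0$ be the start of the run. At time $u_s$, the keys fitting $e_s$ have total weight at least 1.

The far keys fitting $e_s$ had total weight at most F at time $u_{s-1}$. For $s=1$ this holds because all weights start at zero. For $s>1$, the time $u_{s-1}$ is that of the first reading of some $e_r$ with $r<s$. Every shared key fitting $e_s$ agrees with the answers to the probe list in $e_r$, so the weight in question is at most $F_{h,r}$.

Now add the weight on the private key of $e_s$ at time $\theta$ to the weight placed on the shared keys of h between $u_{s-1}$ and $u_s$. This sum is at least $1-D-F\ge1-1/k$. For different s, the private keys are distinct and the time intervals are disjoint. Ladder h thus carries weight at least $Z(1-1/k)$ at time $\theta$.

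If h belongs to zone j, this weight costs at least $(1-1/k)/n_j$. An exposed zone j has at least $(1-2/k)n_j$ seen digits, so the zone exposed at time $\theta$ is paid for. ◇

### A.3 Completion of the Proof

The class probabilities were checked in Section 3.3. In particular f is not constant, so VER > 0.

*Part (a).* Apply Lemma 2(ii) to an optimal correct tree. The resulting strategy has expected cost $C\le\mathrm{OPT}/((1-1/k)U)$, and it returns $g(Y)$ with probability at least $1-\delta$.

Let $\mathcal B$ be the event that, at the end of the run, all exposed zones are unlucky and the unexposed zones include two with different labels. Condition on the coins, the skeleton, the whole run, and the hidden bits of the exposed zones. This determines whether $\mathcal B$ occurs. By (P3), the unexposed zones remain independently lucky, with probabilities between $q/2$ and $2q$.

On $\mathcal B$, some unexposed zone has a label different from the output. With conditional probability at least $(q/2)^Z$, it is the only lucky zone and the output is wrong. The choice of $\delta$ therefore gives $\Pr(\mathcal B)\le1/k$.

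If no lucky zone is exposed and $\mathcal B$ fails, then all lucky zones, if there are any, have the same label. This has probability at most $L(1-q/2)^{Z/2}\le Le^{-k/4}$.

Hence a lucky zone is exposed with probability $1-O(1/k)$. Lemma 3 gives $C\ge(1-O(1/k))Lk$. Together with (2), this yields

$$\mathrm{OPT}\ge(1-O(1/k))\,L\cdot\mathrm{VER},$$

which proves (a) for large k.

*Part (b).* Apply Lemma 2(ii) to a tree with expected cost $C_T$ and success probability $\alpha$, and let C be the expected cost of the resulting strategy. After it announces a class, use private keys to evaluate the first $\lceil k\ln L\rceil$ zones with that label. For large k these zones exist. Including probed digits, the additional cost is at most $k\ln L+2$.

The extended strategy exposes a lucky zone whenever the announcement is right and one of the first $L\lceil k\ln L\rceil$ zones is lucky. The latter condition fails with probability at most $L^{-1+1/k}=1/L+O(1/k)$. By Lemma 3,

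$$\alpha-\frac1L-O(1/k)\le(1+O(1/k))\,\frac{C+k\ln L+2}{Lk}.$$

It follows that $C\ge k\,(\alpha L-\ln L-1-O(1/k))$. Since $C_T\ge(1-1/k)UC$, inequality (2) gives

$$C_T\ge(\alpha L-\ln L-2)\,\mathrm{VER}$$

for all sufficiently large k, uniformly in $\alpha$. ◇

## References

Acharya, J., A. Jafarpour, and A. Orlitsky (2011). Expected query complexity of symmetric Boolean functions. *Allerton Conference.*

Allen, S., L. Hellerstein, D. Kletenik, and T. Ünlüyurt (2017). Evaluation of monotone DNF formulas. *Algorithmica* 77.

Alon, N., B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor (2009). The online set cover problem. *SIAM Journal on Computing* 39.

Ambainis, A., M. Kokainis, and R. Kothari (2016). Nearly optimal separations between communication (or query) complexity and partitions. *CCC.*

Ben-Or, M., and N. Linial (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS.*

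Das, H., A. Jafarpour, A. Orlitsky, S. Pan, and A. T. Suresh (2012). On the query computation and verification of functions. *ISIT.*

Gkenosis, D., N. Grammel, L. Hellerstein, and D. Kletenik (2018). The stochastic score classification problem. *ESA.*

Göös, M., T. Pitassi, and T. Watson (2015). Deterministic communication vs. partition number. *FOCS.*

Harsha, P., R. Jain, and J. Radhakrishnan (2015). Partition bound is quadratically tight for product distributions. arXiv:1512.01968.

Kahn, J., M. Saks, and C. Smyth (2011). The dual BKR inequality and Rudich's conjecture. *Combinatorics, Probability and Computing* 20.

Kothari, R., D. Racicot-Desloges, and M. Santha (2015). Separating decision tree complexity from subcube partition complexity. arXiv:1504.01339.

Qiu, Y., L. A. Cox, Jr., and L. Davis (1992). Guess-and-verify heuristics for reducing uncertainties in expert classification systems. *UAI.* arXiv:1303.5425.

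Smyth, C. (2002). Reimer's inequality and Tardos' conjecture. *STOC.*

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43.
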